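# Secure Degrees of Freedom Region of the Generic $K$-User SIMO Multiple Access Wiretap Channel with Common Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian multiple access wiretap channel in which a common message must be decoded by both the legitimate receiver and the eavesdropper, while the private messages remain jointly and weakly secret. The gains are constant and known to all terminals. For $K$ single-antenna transmitters and two receivers with at most $K$ antennas each, we determine the entire secure degrees of freedom region whenever the gains are algebraically independent, and hence for almost all gains. We do the same for the generic degraded channel in which the eavesdropper observes a proper subset of the legitimate antennas. When the transmitters outnumber the legitimate antennas, Gaussian superposition coding loses degrees of freedom even on this degraded channel. For two transmitters with any numbers of antennas, we also determine the secrecy capacity region of every degraded Gaussian channel to within a universal number of bits per transmit antenna.

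## I. Introduction

Wyner [1] found the secrecy capacity of the degraded wiretap channel. Csiszár and Körner [2] removed the degradedness assumption and added a message intended for both receivers. Tekin and Yener [3] studied Gaussian wiretap channels with several independent transmitters.

Zivari-Fard, Akhbari, Ahmadian-Attari and Aref [4] combined these models into the Multiple-Access Wiretap Channel with Common Message (MAWC-CM). They gave inner and outer bounds for two transmitters and matched them for a switch channel. Their Gaussian bounds do not meet in general. This leaves open how much common rate must be given up to hide a given vector of private rates.

Without a common message, several Gaussian cases are understood at high power. Xie and Ulukus found the sum secure degrees of freedom (s.d.o.f.) [5] and the whole s.d.o.f. region [6] when every terminal has one antenna. Mukherjee and Ulukus [7] found the sum s.d.o.f. for two transmitters that each have as many antennas as the legitimate receiver. To our knowledge, the region for $K$ single-antenna transmitters and multi-antenna receivers has not been published, even without a common message.

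In this paper, we determine that region, with a common message, for algebraically independent gains and at most $K$ antennas per receiver. We treat both an eavesdropper with unrelated gains and one that observes some of the legitimate antennas. For two multi-antenna transmitters and a degraded eavesdropper, we obtain a constant-gap characterization that needs no condition on the gains beyond degradedness.

The main difficulty is achievability with unequal rates. Jamming signals of different sizes must fill the space occupied at the eavesdropper while overlapping as much as possible at the legitimate receiver. The space occupied at the eavesdropper must also be minimal, since the common message uses what remains. We meet these requirements with spaces of polynomials, and then embed the polynomial design in the real channel.

Several ingredients come from earlier work:

- The converse extends the secrecy-penalty and helper arguments of [5].
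- The embedding uses the monomial sets of asymptotic and real interference alignment [8]–[10]. Explicit algebraic conditions on the gains appear in [11].
- Messages are values of random polynomials, as in secret sharing [12]. Placing desired symbols at poles and interference in a polynomial part is the idea of cross-subspace alignment [13].
- The random weights in Lemma 2 use the transversality argument of projection theorems [14].
- In the two-user scheme, both transmitters apply the same linear hash, following Körner and Marton [15].

Section II gives the model. Section III treats $K$ transmitters, and Section IV treats the two-user degraded channel. Section V concludes, and the proofs are in the appendices.

## II. Notations and System Model

Logarithms are binary, $[x]^+=\max(x,0)$, and $\ell=\frac12\log P$. For $s\in\mathbb R^K$, we write $T_k(s)$ for the sum of its $k$ largest entries. The function $T_k$ is convex and nondecreasing.

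**Definition 1.** The $K$-user single-input multiple-output (SIMO) MAWC-CM is
$$Y=\mathbf HX+N_1\in\mathbb R^M,\qquad Z=\mathbf GX+N_2\in\mathbb R^m,$$
where $1\le M,m\le K$ and the noises are standard Gaussian and i.i.d. in time. Transmitter $i$ controls the scalar $X_i$ and has average power at most $P$. The real matrices $\mathbf H,\mathbf G$ are constant and known to all terminals.

The channel is *generic* if the entries of $\mathbf H$ and $\mathbf G$ are jointly algebraically independent over $\mathbb Q$. It is *generic degraded* if $m<M$, the entries of $\mathbf H$ are algebraically independent, and $\mathbf G$ consists of the first $m$ rows of $\mathbf H$. Algebraic independence fails only on a set of Lebesgue measure zero.

**Definition 2.** The messages $W_0,W_1,\dots,W_K$ are independent and uniform. Transmitter $i$ maps $(W_0,W_i)$ to $X_i^n$ using private randomness. Put $W=(W_1,\dots,W_K)$. A rate tuple is achievable if $(W_0,W)$ can be decoded from $Y^n$ and $W_0$ from $Z^n$, with vanishing error probability, while
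$$I(W;Z^n)=o(n).$$
The closure of the set of achievable tuples is $\mathcal C(P)$.

**Definition 3.** The s.d.o.f. region $\mathcal D$ is the closure of the set of limits $(d_0,d_1,\dots,d_K)=\lim_{P\to\infty}R(P)/\ell$ with $R(P)\in\mathcal C(P)$. We write $d=(d_1,\dots,d_K)$ and $d_\Sigma=\sum_{i=1}^Kd_i$.

## III. The $K$-User SIMO MAWC-CM

### A. Outer Bound

**Theorem 1 (Outer bound).** Suppose that all maximal minors of $\mathbf H$ and of $\mathbf G$ are nonzero. For every $(d_0,d)\in\mathcal D$ there is $j\in\mathbb R_{\ge0}^K$ such that
$$d_i+j_i\le1,\qquad i=1,\dots,K,\tag{1}$$
$$T_m(d+j)\le\sum_{i=1}^Kj_i,\tag{2}$$
$$d_0+T_m(d+j)\le m,\tag{3}$$
$$d_0+d_\Sigma+T_M(j)\le M.\tag{4}$$

*Proof.* See Appendix A.

The number $j_i$ is the dimension of the jamming signal of transmitter $i$. The private signals occupy at least $T_m(d+j)$ dimensions at the eavesdropper. By (2) the jamming must fill them, and by (3) they are lost to the common message. At the legitimate receiver, the jamming occupies at least $T_M(j)$ dimensions.

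### B. Achievability

**Theorem 2 (Achievability).** On a generic channel, every nonnegative $(d_0,d)$ that satisfies (1)–(4) for some $j\ge0$ belongs to $\mathcal D$. Hence (1)–(4) describe $\mathcal D$ exactly.

*Proof.* We outline the scheme and give the details in Appendix B. Scale all dimensions to integers. Transmitter $i$ sends a random polynomial $x_i(\tau)$ with $d_i+j_i$ coefficients, and its message symbols are the values of $x_i$ at $d_i$ points. Let $y_i$ be the monic polynomial vanishing at these points.

The eavesdropper effectively observes $m$ polynomial combinations of the $x_i$. They have $T_m(d+j)$ coefficients in total and are linearly independent of the message symbols. The legitimate receiver effectively observes $M$ combinations of the fractions $x_i/y_i$. The message symbols appear as residues, and the jamming falls into a polynomial space of dimension $T_M(j)$. Algebraic independence lets the real gains act as these polynomials and fractions, with an arbitrarily small loss of dimension.

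**Remark 1.** For $M=m=1$ and $K\ge2$, the best choice is $j_i=\max_kd_k/(K-1)$ for all $i$. The region becomes
$$(K-1)(d_0+d_\Sigma)+d_i\le K-1,\qquad i=1,\dots,K.$$
Setting $d_0=0$ recovers the region of [6].

### C. Degraded Channel

**Theorem 3.** On a generic degraded channel, $\mathcal D$ is the set of nonnegative $(d_0,d)$ that satisfy (1)–(3) for some $j\ge0$, together with
$$d_\Sigma\le M-m.\tag{5}$$

*Proof.* See Appendix C.

**Corollary 1.** Let $m<K$. On a generic channel, the achievable pairs $(d_0,d_\Sigma)$ are the nonnegative solutions of
$$\frac{d_0}{m}+\frac{d_\Sigma}{K-m}\le1,\qquad d_0+\Big(1+\frac{Mm}{K(K-m)}\Big)d_\Sigma\le M.\tag{6}$$
On a generic degraded channel, the second inequality is replaced by (5).

*Proof.* By convexity and symmetry, we may take all $d_i$ equal and all $j_i$ equal. The smallest value allowed by (2) is $j_i=md_\Sigma/(K(K-m))$. Substituting it into (3) and (4) gives (6), and (1) then follows from (3). ∎

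**Remark 2.** Suppose that each transmitter has $a$ antennas and the receivers have $aM$ and $am$ antennas. In both generic settings, the region is $a$ times the one above. The converse applies with vector inputs. For achievability, treat the $aK$ antennas as separate transmitters and divide each $d_i$ and $j_i$ equally among the corresponding $a$ antennas.

## IV. The Two-User Degraded MIMO MAWC-CM

Now let $K=2$, let transmitter $i$ have $\nu_i$ antennas, and put $\nu=\nu_1+\nu_2$. The receivers may have any numbers of antennas. After absorbing the powers into the gains, transmitter $i$ has average power at most $\nu_i$. Define
$$\mathsf Y=\mathbf H^T\mathbf H,\qquad \mathsf Z=\mathbf G^T\mathbf G,\qquad \mathsf B=\mathsf Y-\mathsf Z.$$
The only assumption in this section is degradedness, $\mathsf B\succeq0$.

For a $\nu\times\nu$ matrix $\mathsf A$, let $\mathsf A_i$ keep the diagonal block of transmitter $i$ and be zero elsewhere. Put
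$$C(\mathsf A)=\tfrac12\log\det(I+\mathsf A),\qquad C(\mathsf A|\mathsf A')=C(\mathsf A+\mathsf A')-C(\mathsf A').$$
Let $\mathcal R$ be the set of nonnegative triples satisfying, for $i=1,2$,
$$
\begin{aligned}
R_0&\le C(\mathsf Z),\\
R_i&\le C(\mathsf Y_i|\mathsf Z),\\
R_1+R_2&\le C(\mathsf B|\mathsf Z),\\
R_0+R_i&\le C(\mathsf Z)+C(\mathsf B_i|\mathsf Z_i),\\
R_0+R_1+R_2&\le C(\mathsf Z)+C(\mathsf B|\mathsf Z+\mathsf Z_1).
\end{aligned}\tag{7}
$$

### A. Outer Bound

**Theorem 4 (Outer bound).** If $\mathsf B\succeq0$ and $(R_0,R_1,R_2)$ is achievable, then $([R_k-\nu]^+)_{k=0}^2\in\mathcal R$.

*Proof.* See Appendix D.

### B. Inner Bound

**Theorem 5 (Achievability).** There is a universal constant $c_0$ such that, if $\mathsf B\succeq0$ and $(R_0,R_1,R_2)\in\mathcal R$, then $([R_k-c_0\nu]^+)_{k=0}^2$ lies in the secrecy capacity region.

*Proof.* See Appendix E.

### C. Examples

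We compare our results with the superposition scheme of [4], using inputs that are independent and Gaussian given the common variable $U$. Their variances $p_i$ may depend on $U$. On a degraded channel, the rates of that scheme obey
$$R_0\le I(U;Z),\qquad \sum_{i\ge1}R_i\le I(X;Y|U)-I(X;Z|U).$$

*Example 1.* Consider a generic degraded channel, and put $s_i=\frac12\log(1+p_i)$. The Cauchy–Binet formula gives
$$I(X;Z|U)=\mathbb E\,T_m(s)+O(1),\qquad I(X;Y|U)=\mathbb E\,T_M(s)+O(1).$$
Since $T_M\le(M/m)T_m$, Gaussian superposition is confined to
$$\frac{d_0}{m}+\frac{d_\Sigma}{M-m}\le1.$$
This is strictly smaller than the region in Corollary 1 whenever $K>M$. For $(K,M,m)=(3,2,1)$, it requires $d_0=0$ at $d_\Sigma=1$, whereas the optimum is $d_0=1/2$.

*Example 2.* Take unit powers, $Z=\gamma(X_1+X_2)+N$, and $Y=(Z,\sqrt\gamma(X_1-X_2)+N')$, with $\gamma\to\infty$. Theorem 5 achieves $R_0=R_1+R_2=\frac12\log\gamma-O(1)$.

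For Gaussian superposition, put $p=\min(p_1,p_2)$. Then
$$R_1+R_2\le\tfrac12\mathbb E\log(1+\gamma p)+O(1),\qquad R_0\le\log\gamma-\tfrac12\mathbb E\log(1+\gamma^2p)+O(1).$$
The inequality $(1+\gamma p)^2\le(1+\gamma^2p)(1+p)$ yields $R_0+2(R_1+R_2)\le\log\gamma+O(1)$. Thus the loss is unbounded already for two single-antenna transmitters.

## V. Conclusions

We have found the s.d.o.f. regions of the generic and generic degraded $K$-user SIMO MAWC-CM. We have also found the capacity region of every two-user degraded Gaussian MIMO MAWC-CM to within a constant per transmit antenna. A common message makes it valuable to minimize the space that the private signals occupy at the eavesdropper, so structured signals can help even when the eavesdropper is degraded. These results do not give the exact finite-power capacity region. For $K>2$, they also do not cover arbitrary exceptional gains or arbitrary transmit antenna numbers.

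## Appendix A: Proof for Theorem 1

All signals in this appendix are blocks of length $n$. We write $\lesssim$ for an inequality that holds up to $cn+o(n)$, with $c$ independent of $P$.

If $\mathbf B'=\mathbf A\mathbf B$ for fixed matrices, the noises are independent, and $(X,S)$ is independent of them, then
$$I(X;\mathbf B'X+N'\mid\mathbf BX+N,S)\le h(N'-\mathbf AN)-h(N')\le cn.\tag{8}$$
Thus replacing an observation by one whose row space contains the original row space loses at most $cn$ bits.

Let $\tilde X_i=X_i+\tilde N_i$, with fresh standard Gaussian noises, and define
$$\alpha_i=I(X_i;\tilde X_i|W_0),\qquad\beta_i=I(X_i;\tilde X_i|W_0,W_i).$$
The inputs are independent given $W_0$, and also given $(W_0,W)$. Give the other inputs to the legitimate receiver and apply Fano's inequality and (8). This yields
$$nR_i\lesssim I(W_i;\tilde X_i|W_0)=\alpha_i-\beta_i,\qquad \alpha_i\lesssim n\ell.\tag{9}$$

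For any set $S$ of $m$ transmitters, the submatrix $\mathbf G_S$ is invertible. By (8),
$$\sum_{i\in S}\alpha_i\lesssim I(X_S;Z|X_{S^c},W_0)\le I(X;Z|W_0).$$
The same argument applies to $Y$ given $(W_0,W)$. Hence
$$T_m(\alpha)\lesssim I(X;Z|W_0),\qquad T_M(\beta)\lesssim I(X;Y|W_0,W).\tag{10}$$

Secrecy and decodability of $W_0$ imply
$$I(W;Z|W_0)\le I(W;Z)+H(W_0|Z)=o(n).\tag{11}$$
Using (8) again,
$$I(X;Z|W_0)\lesssim I(X;Z|W_0,W)\lesssim\sum_i\beta_i.\tag{12}$$
Finally, Fano's inequality gives
$$nR_0+I(X;Z|W_0)\lesssim I(X;Z)\lesssim nm\ell,\tag{13}$$
$$n\sum_{i=0}^KR_i+I(X;Y|W_0,W)\lesssim I(X;Y)\lesssim nM\ell.\tag{14}$$

Divide by $n\ell$. Let $n\to\infty$ and then $P\to\infty$, along subsequences on which $\alpha/(n\ell)\to r$ and $\beta/(n\ell)\to j$. By (9), $d_i+j_i\le r_i\le1$. Since $T_m$ is nondecreasing, (10) and (12)–(14) give (2)–(4). The region described by (1)–(4) is closed, which completes the proof. ∎

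## Appendix B: Proof for Theorem 2

Rational points are dense in the polytope of nonnegative $(d_0,d,j)$ defined by (1)–(4), so it suffices to treat one such point. Multiply it by a common denominator $D$ and keep the same letters. With $r=d+j$, we have nonnegative integers satisfying
$$r_i\le D,\quad T_m(r)\le\sum_i j_i,\quad d_0+T_m(r)\le mD,\quad d_0+d_\Sigma+T_M(j)\le MD.\tag{15}$$
We must achieve $(d_0,d)/D$.

### 1) Two coding lemmas

**Lemma 1.** Let the pairs $(V_i,X_i)$ be independent given $U$, with $V_i$ finite-valued and $\mathbb EX_i^2<P$. Put $\lambda=I(V;Z|U)$. Suppose that $\tilde R_i\ge0$ and
$$\sum_{i\in S}\tilde R_i\le I(V_S;Y|V_{S^c},U)\quad\text{for all }S.$$
Then the tuple $R_0=\min\{I(U;Y),I(U;Z)\}$, $R_i=[\tilde R_i-\lambda]^+$ lies in $\mathcal C(P)$.

*Proof.* Use random superposition coding as in [4], with a $U$-codebook of rate $[R_0-\delta]^+$. On each $U$-codeword, a user with $R_i=0$ superimposes a single codeword. Every other user superimposes a codebook of rate $\tilde R_i-\delta$, divided into bins of $2^{n(\lambda+\delta)}$ codewords. It selects a uniform codeword in the bin indexed by its message. Each user generates $X_i^n$ through $p(x_i|v_i,u)$.

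Both receivers decode $W_0$, after which the legitimate receiver uses multiple access decoding. The powers converge to $\mathbb EX_i^2$ by the law of large numbers.

Conditional on the codebooks, the chain rule and independence bound the leakage by
$$\sum_iI(W_i;Z^n\mid W_0,\text{ all indices selected by the other users}).$$
Each nontrivial term is the leakage of a single-user wiretap code whose eavesdropper observes $(Z,U,V_{\{i\}^c})$. Its randomization rate exceeds $\lambda\ge I(V_i;Z|U,V_{\{i\}^c})$. By the single-user wiretap coding argument [16, Ch. 22], its average over the codebooks is $o(n)$. Some codebook therefore meets all the requirements. Let $\delta\to0$. ∎

**Lemma 2.** Let $\xi_1,\dots,\xi_L$ be i.i.d. copies of a fixed finite-valued real variable $\xi$. Let $L=\lfloor\rho\ell\rfloor$, where $\rho>0$ and $\rho H(\xi)<1$. Independently, let $\theta_1,\dots,\theta_L$ be i.i.d. uniform on $[0,1]$, and let $N$ be Gaussian with fixed variance. For fixed $c>0$, as $P\to\infty$,
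$$H\Big(\xi^L\,\Big|\,\theta^L,\ \frac{c\sqrt P}{L}\sum_l\theta_l\xi_l+N\Big)=o(L).$$

*Proof.* Choose $\delta>0$ with $\rho(H(\xi)+\delta)<1$. With probability tending to one, $|N|\le L$ and $\xi^L$ lies in a typical set of size at most $2^{L(H(\xi)+\delta)}$.

For two distinct sequences, fix all weights except one at a position where they differ. The probability that their noiseless outputs are within $2L$ of each other is $O(L^2/\sqrt P)=O(L^22^{-\ell})$. By the union bound, decoding to the nearest typical sequence has vanishing error probability. Apply Fano's inequality. ∎

### 2) Two rank lemmas

Let $\mathcal P_s$ be the space of polynomials in $\mathbb Q[\tau]$ of degree less than $s$, with $\mathcal P_0=\{0\}$. A property holds for *general* parameters if it holds outside a proper algebraic subset. Finitely many such properties can be met simultaneously by rational parameters. A matrix that depends polynomially on parameters has maximal rank for general parameters if it does so for one choice.

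**Lemma 3.** Suppose that $s_i\le t_a$ for all $i$ and $a$. For general polynomials $F_{ai}$ of degree at most $t_a-s_i$, the map
$$\bigoplus_i\mathcal P_{s_i}\to\bigoplus_a\mathcal P_{t_a},\qquad x\mapsto\Big(\sum_iF_{ai}x_i\Big)_a$$
is injective or surjective.

*Proof.* We exhibit one such map. Discard zero-dimensional spaces. Lay intervals of lengths $t_a$ end to end, starting at zero, and identify their integer positions with the output coefficients. Lay input intervals of lengths $s_i$ on the same line in the same way. Each input interval crosses at most one output boundary.

If input $i$ lies inside output $a$, at offset $e$, put $F_{ai}=\tau^e$. Call its coefficients *interior*, and assign them to the positions they reach.

Otherwise, suppose that it overlaps the last $u$ positions of output $a$. Put $F_{ai}=\tau^{t_a-s_i}$ and $F_{a+1,i}=1$. Assign its highest $u$ coefficients, called *heads*, to those last $u$ positions. Assign its other coefficients, called *tails*, to the first $s_i-u$ positions of output $a+1$. If that output does not exist, leave the tails unassigned. Set all remaining entries of $F$ to zero.

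Exactly $\min(\sum s_i,\sum t_a)$ coefficients are assigned, to distinct positions. Each reaches its assigned position and at most one other:

- A tail also reaches a position of output $a$ to the left of that output's heads. This position belongs to an interior coefficient or to an earlier tail.
- A head may also reach a position of output $a+1$ to the right of that output's tails. This position is unassigned, or belongs to an interior coefficient or to a later head.

List the interior coefficients first, then the tails from left to right, and then the heads from right to left. In this order, the assigned square submatrix is triangular with unit diagonal. ∎

**Lemma 4.** Let $\phi_i:\mathcal K\to\mathbb Q[\tau]$ be linear maps on a finite-dimensional space. Suppose that
$$\operatorname{rank}(\phi_i)_{i\in S}\ge\sum_{i\in S}d_i\quad\text{for all }S.$$
Then, for general points $p_{it}$, $1\le t\le d_i$, the $d_\Sigma$ functionals $x\mapsto\phi_i(x)(p_{it})$ are linearly independent.

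*Proof.* Rado's theorem [17] states that finite sets of vectors have linearly independent representatives if the union of any $k$ of the sets spans at least $k$ dimensions. For each $i$, take the set of functionals $x\mapsto\phi_i(x)(p)$ at enough rational points $p$ to determine $\phi_i(x)$, and repeat this set $d_i$ times. The hypothesis gives Rado's condition. Thus one choice of points works, and so do general points. ∎

### 3) The polynomial design

For $s\in\mathbb Z_{\ge0}^K$, let $A$ index $k$ largest entries of $s$. An *$(s,k)$-pattern* is a matrix $F$ with rows indexed by $A$ and with $K$ columns. It is the identity on the columns $A$. Every other entry $F_{ai}$ is a nonzero polynomial in $\mathbb Q[\tau]$ of degree at most $s_a-s_i$.

We obtain $F^\omega$ by multiplying each entry outside the columns $A$ by its own indeterminate. The symbol $\omega$ denotes the list of all these indeterminates. When it occurs, we extend the coefficients of $\mathcal P_s$ to $\mathbb Q(\omega)$.

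For distinct points $p_{it}$ and $x\in\bigoplus_i\mathcal P_{r_i}$, put
$$v_i=(x_i(p_{it}))_{t\le d_i},\qquad v=(v_i)_i,\qquad y_i(\tau)=\prod_{t\le d_i}(\tau-p_{it}).$$

**Lemma 5 (Eavesdropper).** If $T_m(r)\le\sum j_i$, there is an $(r,m)$-pattern $F$ such that, for general points, $x\mapsto(F^\omega x,v)$ has rank $T_m(r)+d_\Sigma$ over $\mathbb Q(\omega)$.

*Proof.* A pattern maps $\bigoplus_i\mathcal P_{r_i}$ onto $\bigoplus_{a\in A}\mathcal P_{r_a}$, which has dimension $T_m(r)$. For general $F$, its restriction to any set $S$ of users is injective or surjective. Indeed, eliminating the identity columns in $S\cap A$ leaves the block with rows $A\setminus S$ and columns $S\setminus A$, to which Lemma 3 applies.

Let $\mathcal K=\ker F$, and project $\mathcal K$ onto the users in $S$. If $F$ is injective on $S^c$, this projection is injective and has rank $\sum r_i-T_m(r)\ge d_\Sigma$. If $F$ is surjective on $S^c$, the projection is surjective and has rank $\sum_{i\in S}r_i$. In both cases the hypothesis of Lemma 4 holds.

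Hence $v$ has rank $d_\Sigma$ on $\ker F$, so $(Fx,v)$ has full row rank. A maximal minor that is nonzero at $\omega=(1,\dots,1)$ is nonzero in $\mathbb Q[\omega]$. ∎

**Lemma 6 (Legitimate receiver).** Suppose that $r_i\le D$ and $d_\Sigma+T_M(j)\le MD$. There is a $(j,M)$-pattern $E$, with row set $B$, such that for general points the matrix $\Phi=E^\omega\operatorname{diag}(1/y_i)$ has these properties:

- (a) If $\Phi x=0$, then $v=0$.
- (b) If $v=0$, then $\Phi x\in\bigoplus_{b\in B}\mathcal P_{j_b}$.
- (c) There is a nonsingular $M\times M$ matrix $\Psi$ over $\mathbb Q[\omega,\tau]$ such that column $i$ of $\Psi\Phi$ has entries in $\mathbb Q[\omega,\tau]$ of $\tau$-degree at most $D-r_i$.

*Proof.* Choose distinct points that avoid the roots of the nonzero entries of $E$. The residue of $\Phi x$ at $p_{it}$ is then $x_i(p_{it})$ times a nonzero vector, which proves (a). If $v=0$, then $x_i/y_i\in\mathcal P_{j_i}$, which proves (b).

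For (c), consider row vectors
$$u\in\mathcal K=\bigoplus_{b\in B}\mathcal P_{D-j_b},\qquad\phi_i(u)=(uE)_i\in\mathcal P_{D-j_i}.$$
For general $E$, every map $(\phi_i)_{i\in S}$ is injective or surjective. To see this, eliminate the identity part and apply Lemma 3 with inputs $B\setminus S$ and outputs $S\setminus B$. The difference between an output size and an input size is $j_b-j_i\ge0$, which is the allowed degree of $E_{bi}$.

In the injective case the rank is $MD-T_M(j)\ge d_\Sigma$. In the surjective case it is $\sum_{i\in S}(D-j_i)\ge\sum_{i\in S}d_i$. By Lemma 4 and specialization at $\omega=(1,\dots,1)$, the $d_\Sigma$ conditions
$$(uE^\omega)_i(p_{it})=0\tag{16}$$
are independent on $\mathcal K$ over $\mathbb Q(\omega)$.

For each $b\in B$, start from the row vector with entry $\tau^{D-j_b}$ in position $b$ and zeros elsewhere. By independence, we can add an element of $\mathcal K$ so that the sum satisfies (16). Use these $M$ vectors as the rows of $\Psi$.

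In each column of $\Psi$, the diagonal entry has strictly the highest $\tau$-degree, so $\det\Psi\ne0$. Column $i$ of $\Psi E^\omega$ has degree at most $D-j_i$ and is divisible by $y_i$. The quotient therefore has degree at most $D-r_i$. Clearing denominators in $\omega$ proves (c). ∎

We fix rational points for which both lemmas hold, and use separate indeterminates for $F$ and $E$.

### 4) Embedding in the real channel

Put $\Gamma=\mathbf G_A^{-1}\mathbf G$ and $\Delta=\mathbf H_B^{-1}\mathbf H$. Their entries outside the identity blocks are algebraically independent. Indeed, together with the entries of $\mathbf G_A$ and $\mathbf H_B$, they generate the field of the original gains with the same number of generators.

Choose a real number $\tau$ transcendental over this field. Give the indeterminates the real values
$$\omega^F_{ai}=\frac{\Gamma_{ai}}{F_{ai}(\tau)},\qquad\omega^E_{bi}=\frac{\Delta_{bi}\,y_i(\tau)}{y_b(\tau)E_{bi}(\tau)}.\tag{17}$$
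The same counting argument shows that $(\tau,\omega)$ is algebraically independent. We may therefore identify $\mathbb Q(\omega,\tau)$ with a subfield of $\mathbb R$. Under this identification,
$$\mathbf G_A^{-1}\mathbf G=F^\omega,\qquad\operatorname{diag}(1/y_b)\,\mathbf H_B^{-1}\mathbf H=\Phi.\tag{18}$$

Let $\mathcal M_k$ be the set of monomials in $\omega$ of degree at most $k$, and let $n_k=|\mathcal M_k|$. For fixed $e$, we have $n_{k+e}/n_k\to1$. Define the real random variables
$$x_i=\sum_{\mu\in\mathcal M_k}\sum_{e=0}^{r_i-1}x_{i,\mu,e}\,\mu\,\tau^e,$$
whose coefficients are independent and uniform on $\{1,\dots,Q\}$. The symbols $v_i$ are obtained by replacing $\tau$ with $p_{it}$ in this polynomial expression.

A fixed $\mathbb Q$-linear function of the coefficients, of rank $\varrho$, has entropy between $\varrho\log Q$ and $\varrho\log Q+O(1)$ as $Q\to\infty$. For the lower bound, choose $\varrho$ coefficients on which it is injective and condition on the rest. For the upper bound, note that it is determined by $\varrho$ integer linear forms, each of size $O(Q)$.

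Put $\kappa=n_k\log Q$ and fix $\varepsilon>0$. Taking first $k$ and then $Q$ large gives the following properties.

**(P1)** $H(v_i)\ge d_i\kappa$. Evaluation at $d_i\le r_i$ distinct points has rank $d_in_k$.

**(P2)** $H(\mathbf Gx)\le(T_m(r)+\varepsilon)\kappa$ and $I(v;\mathbf Gx)\le\varepsilon\kappa$. By (18), $\mathbf Gx$ has rank at most $T_m(r)n_{k+1}$, while $v$ has rank $d_\Sigma n_k$. By Lemma 5, the joint map is injective on some $T_m(r)+d_\Sigma$ of the $\tau$-coefficients. Each of these ranges over the span of $\mathcal M_k$, so the joint rank is at least $(T_m(r)+d_\Sigma)n_k$.

**(P3)** $\mathbf Hx$ determines $v$, and $H(\mathbf Hx)\le(d_\Sigma+T_M(j)+\varepsilon)\kappa$. The first claim follows from Lemma 6(a). By Lemma 6(b), the rank is at most $d_\Sigma n_k+T_M(j)n_{k+1}$.

**(P4)** For some invertible real matrix $\Omega$, every coordinate of $\Omega\mathbf Hx$ has entropy at most $(D+\varepsilon)\kappa$. Take $\Omega\mathbf H=\Psi\Phi$. By Lemma 6(c), each coordinate has rank at most $Dn_{k+e}$, with $e$ independent of $k$.

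### 5) Encoding and rates

Keep $k$ and $Q$ fixed, let $P\to\infty$, and put
$$L=\Big\lfloor\frac{\ell}{(D+2\varepsilon)\kappa}\Big\rfloor.$$
Take $L$ independent copies $(x^{(l)},v^{(l)})$ of $(x,v)$. Independently, let $U=(U_1,\dots,U_K,\theta^L)$, with i.i.d. $U_i\sim\mathcal N(0,P/2)$ and weights as in Lemma 2. Set
$$X_i=U_i+\frac{c\sqrt P}{L}\sum_{l=1}^L\theta_lx_i^{(l)},\qquad V_i=(v_i^{(l)})_{l\le L}.$$
A small constant $c>0$ ensures $\mathbb EX_i^2<P$. The pairs $(V_i,X_i)$ are independent given $U$.

By (P4), Lemma 2 applies to each coordinate of $\Omega Y$ after the $U_i$ are subtracted. With (P3), this gives $\eta:=H(V|Y,U)=o(L)$. Therefore $\tilde R_i=[LH(v_i)-\eta]^+$ satisfies the hypothesis of Lemma 1. By (P2), $\lambda\le L\varepsilon\kappa$. By (P1), user $i$ obtains at least $(d_i-\varepsilon)/(D+2\varepsilon)$ secure degrees of freedom.

The Gaussian components of the inputs give
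$$I(U;Z)\ge m\ell-LH(\mathbf Gx)-O(1),\qquad I(U;Y)\ge M\ell-LH(\mathbf Hx)-O(1).\tag{19}$$
By (P2), (P3) and (15), the common message obtains at least $d_0/D$ degrees of freedom in the limit $\varepsilon\to0$. Thus $(d_0,d)/D\in\mathcal D$. ∎

## Appendix C: Proof for Theorem 3

Theorem 1 gives (1)–(3). Only the marginal channels matter, so we may take $Z$ to be a subvector of $Y$. Then
$$n\sum_{i\ge1}R_i\le I(W;Y^n|Z^n)+o(n)\le I(X^n;Y^n|Z^n)+o(n)\le n(M-m)\ell+O(n),$$
which gives (5).

For achievability, scale a rational point to integers as in Appendix B. Lowering one $j_i$ by one lowers $\sum j_i-T_m(d+j)$ by zero or one, and this quantity is nonpositive at $j=0$. Lowering $j$ preserves (1) and (3). We may therefore assume equality in (2), so that
$$\sum_{i\notin A}r_i=d_\Sigma\le(M-m)D.\tag{20}$$

Row operations reduce $\mathbf H$ to the block $\Gamma=\mathbf G_A^{-1}\mathbf G$, followed by $M-m$ rows that vanish on the columns $A$. Let $\mathbf H'$ be their restriction to the other $K-m$ columns. The entries of $\mathbf H'$ and the entries of $\Gamma$ outside its identity block are algebraically independent, by the same field argument as before.

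Use Lemma 5 to choose $F$ and the message symbols $v$. Apply Lemma 6, with a separate set of points, to the users outside $A$, using $M-m$ antennas and replacing $(d_i,j_i)$ by $(r_i,0)$. Its hypotheses hold by (20). A polynomial in $\mathcal P_{r_i}$ is determined by $r_i$ values, so the resulting $\Phi$ is injective on the polynomial inputs. Embed both designs by (17), with $\mathbf H'$ in place of $\mathbf H$.

Properties (P1) and (P2) are unchanged. Property (P4) holds with the $m$ rows of $F^\omega$ and the $M-m$ rows of $\Psi\Phi$, because $r_a\le D$. The latter rows determine $(x_i)_{i\notin A}$, and the former then determine $(x_a)_{a\in A}$. Hence $\mathbf Hx$ determines $v$, and
$$H(\mathbf Hx)=H(x)=(T_m(r)+d_\Sigma)\kappa\le(MD-d_0)\kappa.$$
This replaces (P3), and the last step of Appendix B applies. ∎

## Appendix D: Proof for Theorem 4

For $\mathsf A\succeq0$, let $O_{\mathsf A}$ be an observation of $\mathsf A^{1/2}X$ in fresh standard Gaussian noise. Passing to sufficient statistics, we may take $Z=O_{\mathsf Z}$ and $Y=(Z,O_{\mathsf B})$.

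Write $C_\Sigma(\mathsf A|\mathsf A')=I(X;O_{\mathsf A}|O_{\mathsf A'})$ for $X\sim\mathcal N(0,\Sigma)$, so that $C_I=C$. This quantity increases with $\Sigma$ and $\mathsf A$, and decreases with $\mathsf A'$.

For a code whose time-averaged second-moment matrix is $\Sigma$, Gaussian maximization of conditional entropy gives
$$\frac1nI(X^n;O^n_{\mathsf A}|O^n_{\mathsf A'},W_0)\le C_{I+\Sigma}(\mathsf A|\mathsf A')\le C(\mathsf A|\mathsf A')+\frac\nu2.\tag{21}$$
The last step uses $\frac12\log\det(I+\Sigma)\le\nu/2$, which follows from $\operatorname{tr}\Sigma\le\nu$. The bound also holds without $W_0$.

We now omit block superscripts and $o(n)$ terms. Put $J=I(X;Z|W_0)$. Conditional independence of the inputs gives
$$I(X;O_{\mathsf Z_i}|W_0)=I(X_i;Z|X_{3-i},W_0)\le J.$$
By Fano's inequality and (11),
$$
\begin{aligned}
nR_0&\le I(X;Z)-J,\\
n(R_1+R_2)&\le I(X;O_{\mathsf B}|Z,W_0)\le J+I(X;O_{\mathsf B}|Z,O_{\mathsf Z_1},W_0).
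\end{aligned}
$$
Giving $X_{3-i}$ to the legitimate receiver shows that $nR_i\le I(W_i;O_{\mathsf Y_i}|W_0)$. Using (11), and separately $\mathsf Y_i=\mathsf Z_i+\mathsf B_i$, we get
$$nR_i\le I(X;O_{\mathsf Y_i}|Z,W_0),\qquad nR_i\le J+I(X;O_{\mathsf B_i}|O_{\mathsf Z_i},W_0).$$
Eliminate $J$ and apply (21). Each inequality in (7) holds with at most $\nu$ added to its nonnegative right side, which proves the theorem. ∎

## Appendix E: Proof for Theorem 5

We use [4, Theorem 2] with $V_i=X_i$, extended to power-constrained continuous alphabets as in [4]. On a degraded channel, it states that if $X_1,X_2$ are independent given $U$, then the capacity region contains the nonnegative triples with
$$
\begin{aligned}
R_0&\le I(U;Z),\\
R_i&\le I(X_i;Y|X_{3-i},U)-I(X_i;Z|U),\\
R_1+R_2&\le I(X;Y|U)-I(X;Z|U).
\end{aligned}\tag{22}
$$
Its total-rate inequality is redundant because $I(U;Y)\ge I(U;Z)$. We apply it to blocks of $n$ uses. Below, $\lesssim$ and $\gtrsim$ hide a universal multiple of $\nu$ and terms that vanish as $n\to\infty$. We use the notation of Appendix D and take $\mathbf G=[\mathbf G_1\ \mathbf G_2]=\mathsf Z^{1/2}$.

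### 1) Private covariances

Let $\Sigma=(I+\mathsf Z)^{-1}$, and let $\mathsf K=\operatorname{diag}(\Sigma_{11},\Sigma_{22})$ be its block diagonal part. Then
$$\tfrac12\Sigma\preceq\mathsf K\preceq I,\qquad\Sigma_{ii}\succeq(I+\mathbf G_i^T\mathbf G_i)^{-1}.$$
Also $C_\Sigma(\mathsf A|\mathsf A')=C(\mathsf A|\mathsf A'+\mathsf Z)$. Scaling the covariance or either argument by a fixed factor changes such an expression by $O(\nu)$. Consequently,
$$
\begin{aligned}
C_{\mathsf K}(\mathsf Y_i)&=C(\mathsf Y_i|\mathsf Z),&
C_{\mathsf K}(\mathsf B_i|\mathsf Z_i)&\gtrsim C(\mathsf B_i|\mathsf Z_i),\\
C_{\mathsf K}(\mathsf B|\mathsf Z)&\gtrsim C(\mathsf B|\mathsf Z),&
C_{\mathsf K}(\mathsf B|\mathsf Z+\mathsf Z_1)&\gtrsim C(\mathsf B|\mathsf Z+\mathsf Z_1).
\end{aligned}\tag{23}
$$

Put $\Lambda_i=\mathbf G_i\Sigma_{ii}\mathbf G_i^T$. Since $\mathbf G\Sigma\mathbf G^T\preceq I$ and $\mathbf G_1x_1=\mathbf Gx-\mathbf G_2x_2$, we have $\Lambda_1\preceq2I+2\Lambda_2$, and symmetrically. Also $\mathsf Z_1+\mathsf Z_2\preceq3(\mathsf Z+\mathsf Z_1)$. Thus
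$$C_{\mathsf K}(\mathsf Z_i)\gtrsim C_{\mathsf K}(\mathsf Z),\qquad C_{\mathsf K}(\mathsf Z+\mathsf Z_1)\gtrsim2C_{\mathsf K}(\mathsf Z).\tag{24}$$

### 2) Quantization and hashing

Write $X=S'+S$, with independent $S'\sim\mathcal N(0,I-\mathsf K)$ and $S\sim\mathcal N(0,\mathsf K)$. Let $\bar Y$ be $Y$ with the contribution of $S'$ removed. Define
$$q_i=\lfloor\mathbf G_iS_i\rfloor\in\mathbb Z^\nu,\qquad\sigma=H(q_1+q_2).$$

Suppose that an integer vector differs from a signal by at most two in each coordinate. Its entropy given a unit-noise observation of that signal is $O(\nu)$. Conversely, given the integer vector and any side information independent of that noise, the observation conveys $O(\nu)$ further bits about the signal. Both statements follow from maximum entropy under a second-moment bound. Hence
$$\sigma\lesssim C_{\mathsf K}(\mathsf Z),\qquad H(q_1|\bar Y)\gtrsim C_{\mathsf K}(\mathsf Z_1|\mathsf Y).\tag{25}$$

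Given a triple in $\mathcal R$, put $t=C(\mathsf Z)-R_0\ge0$ and $\rho=[\sigma-t]^+$. If $\rho>0$, choose a prime $p\in[2^{n\rho},2^{n\rho+1}]$ and an independent uniform $a\in\mathbb F_p^{n\nu}$. Set
$$b_i=a\cdot q_i^n\bmod p,\qquad U=(S'^n,a,b_1,b_2).$$
If $\rho=0$, omit $a,b_1,b_2$. In both cases the two input blocks are independent given $U$.

We use the leftover hash lemma [18] in its i.i.d. form. For discrete $q$ of finite entropy and side information $T$, a two-universal hash of rate $\rho$ has entropy at least $n\min\{\rho,H(q|T)\}-o(n)$, given its seed and $T^n$. Our hash is two-universal on vectors whose entries have magnitude below $p/2$. Both $q_1^n$ and $q_1^n+q_2^n$ are of this kind with probability tending to one.

Since $b_1+b_2$ is the hash of $q_1^n+q_2^n$ and $\rho\le\sigma$,
$$\tfrac1nI(X^n;Z^n|U)\lesssim\tfrac1nH(q_1^n+q_2^n|a,b_1+b_2)\lesssim\sigma-\rho.\tag{26}$$
The two hashes have total entropy at most $2n\rho+2$. Applying the lemma to $b_1$, with side information $\bar Y^n$, gives
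$$\tfrac1nI(X^n;Y^n|U)\gtrsim C_{\mathsf K}(\mathsf Y)-2\rho+\min\{\rho,H(q_1|\bar Y)\}.\tag{27}$$

### 3) Rates

The input $X$ is white, so (26) gives $\frac1nI(U;Z^n)\gtrsim C(\mathsf Z)-t=R_0$.

Conditioning on one hash lowers a mutual information by at most $n\rho+1$. With (24)–(26), this yields
$$\tfrac1nI(X_i^n;Z^n|U)\lesssim(\sigma-\rho)-(C_{\mathsf K}(\mathsf Z_{3-i})-\rho)\lesssim0.$$
The individual bound in (22), per channel use, is therefore $\gtrsim C_{\mathsf K}(\mathsf Y_i)-\rho$. If $\rho=0$, this equals $C(\mathsf Y_i|\mathsf Z)\ge R_i$. Otherwise, (23)–(25) show that it is $\gtrsim C(\mathsf B_i|\mathsf Z_i)+t\ge R_i$.

For the sum bound, subtract (26) from (27). If $\rho\le H(q_1|\bar Y)$, the result is
$$\gtrsim C_{\mathsf K}(\mathsf Y)-\sigma\gtrsim C(\mathsf B|\mathsf Z)\ge R_1+R_2.$$
Otherwise $\rho=\sigma-t$, and by (23)–(25) the result is
$$\gtrsim C_{\mathsf K}(\mathsf Y+\mathsf Z_1)-2\sigma+t\gtrsim C(\mathsf B|\mathsf Z+\mathsf Z_1)+t\ge R_1+R_2.$$
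The right sides of (22) are nonnegative on a degraded channel. Reducing each rate by $c_0\nu$, and replacing negative values by zero, therefore satisfies all of them. ∎
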